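# Maximum Density of Endpoints for On-Line Multi-Robot Trajectory Planning in Valid Infrastructures

Claude

*Autonomous unpublished manuscript*

## Abstract

The COBRA method of Čáp, Vokřínek and Kleiner completes every relocation task when the endpoints form a valid infrastructure. We determine how much floor this guarantee costs for identical holonomic disc robots. The largest fraction of a large square floor that the endpoints of a valid infrastructure can cover is

$$\delta^*=\frac{\pi}{\sqrt3+\sqrt{15}}\approx 0.5605 .$$

For a fleet of $n$ robots, the best fraction attainable by any complete method that never moves idle robots is $\delta^*+\Theta(1/n)$, and COBRA attains it. The upper bounds follow from a sharp inequality for packings of equal discs in which every disc can be touched by a moving circular probe. The inequality shows that double rows are a densest such packing for every probe radius. In particular, it proves the conjectured answer to the parking problem for circles studied by Heppes in 1967.

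## Introduction

Suppose that we are to lay out a depot for mobile robots. Any parked robot may be sent to any vacant place at any moment, and the idle robots should not have to make way for it. The places must then be separated by aisles, and every aisle uses floor that could have held more places. How many places fit?

One approach comes from multi-robot planning. An infrastructure is *valid*, or *well-formed*, if any two endpoints are joined by a route that keeps clear of all the others. Validity guarantees the success of a variant of prioritized planning (Čáp et al. 2015) and of the on-line method COBRA (Čáp, Vokřínek, and Kleiner 2015). It also underlies later work on pickup and delivery (Ma et al. 2017). Guo and Yu (2024) asked for the largest such set of endpoints in a graph. They proved that finding it is NP-hard and bounded its size in terms of the maximum degree. A graph, however, fixes the possible places and routes in advance, so such bounds do not cover the continuous workspace in which COBRA is formulated.

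The other approach comes from discrete geometry. The *parking problem* asks for the densest packing of equal discs from which each disc can be driven out without disturbing the rest. The conjectured answer consists of double rows separated by aisles, and has density $\delta^*$. Heppes (1967) proved an upper bound of about $0.5652$. Blind (1972; 1976) studied *accessible* packings, in which each disc need only be touched by a moving probe of given radius. Double rows are again the natural candidate. For background see G. Fejes Tóth (1983) and Fejes Tóth, Fejes Tóth, and Kuperberg (2023). To our knowledge their optimality has remained unproved. We report this older literature from memory, and no proof below depends on it.

The main contribution of this paper is a sharp inequality between the number of discs in a finite accessible packing and the area and perimeter of the convex hull of their centers (Theorem 8). It holds for every probe radius, and for radius zero it is the inequality of Groemer (1960) and Oler (1961). It implies that double rows are optimal (Corollary 9) and that valid infrastructures have maximum density $\delta^*$ (Theorem 11). We then ask what could be gained by weakening validity or by replacing COBRA. As long as idle robots stay in place, the gain for $n$ robots is of order exactly $1/n$ (Theorem 14). If they may be moved, the density rises from $\delta^*$ by a factor of $(1+\sqrt5)/2$ (Proposition 15).

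## Problem Statement

The robots are identical holonomic discs, and their diameter is the unit of length. An *infrastructure* $(\mathcal W,E)$ consists of a workspace $\mathcal W\subseteq\mathbb R^2$ and a finite set $E$ of endpoints at mutual distances at least $1$. A *route* is a path of a robot's center along which its body stays in $\mathcal W$. A path *clears* a set $S$ if it keeps distance at least $1$ from every point of $S$.

**Definition 1.** An infrastructure is *valid* if any two endpoints $a,b$ are joined by a route that clears $E\setminus\{a,b\}$. It is *$n$-valid* if $|E|>n$ and, for any two endpoints $a,b$ and any $S\subseteq E\setminus\{a,b\}$ with $|S|\le n-1$, some route from $a$ to $b$ clears $S$.

Thus valid means $(|E|-1)$-valid. We allow robots to touch. Forbidding this changes none of the limiting densities, since our layouts can be scaled by $1+\varepsilon$.

The robots start on distinct endpoints. A task sends an idle robot to an endpoint that is neither the resting place of an idle robot nor the destination of a busy one. A method is *complete* for $n$ robots if it carries out every task without collision, for all starting positions and task sequences. It is *non-displacing* if idle robots never move.

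COBRA is non-displacing. A robot with a new task takes a token holding the trajectories of the others, plans around them, and records its own trajectory. As in the original analysis, we assume a complete single-robot planner and exact execution.

**Proposition 2.** *For $n<|E|$, the following are equivalent: (a) the infrastructure is $n$-valid; (b) COBRA is complete for $n$ robots; (c) some non-displacing method is complete for $n$ robots.*

*Proof.* That (a) implies (b) is the argument of Čáp, Vokřínek and Kleiner. Suppose that the token is collision-free when a task $a\to b$ arrives. The other $n-1$ trajectories avoid a robot resting at $a$, and they end on a set $S\subseteq E\setminus\{a,b\}$. The robot can wait until they have ended and then follow a route that clears $S$. So planning succeeds, and the token stays collision-free.

Clearly (b) implies (c). If (a) fails for $a,b,S$, enlarge $S$ to $n-1$ points of $E\setminus\{a,b\}$, place the robots on $S\cup\{a\}$, and issue only the task $a\to b$. No non-displacing method completes it. ∎

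Our objective is to estimate

$$\delta_n=\limsup_{R\to\infty}\ \max\left\{\frac{\pi|E|}{4R^2}:\ (\mathcal W,E)\text{ is $n$-valid},\ \mathcal W\subseteq[0,R]^2\right\}$$

and the corresponding quantity $\delta_{\rm valid}$ for valid infrastructures. By Proposition 2, $\delta_n$ is the best density for COBRA and also for the whole class of complete non-displacing methods.

### Notation

Let $\Delta(x,y,z)$ be the area of the possibly degenerate triangle with sides $x,y,z$. For a parameter $L\ge1$, put

$$\psi(x)=\Delta(x,L,L)=\frac x4\sqrt{4L^2-x^2},\qquad \kappa=\psi(1),\qquad \tau=\frac{\sqrt3}4,\qquad \lambda=\kappa+\tau .$$

Note that $\kappa\ge\tau$, and that $\psi(x)\le\kappa x$ for $1\le x\le L$. The length of an edge $e$ is $\ell_e$. The perimeter of a segment is twice its length.

## Accessible Packings – General Bound

In this section $X$ is a set of $N\ge2$ points at mutual distances at least $1$. Its convex hull has area $A$ and perimeter $P$.

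**Definition 3.** A point of the plane is *free* if its distance from $X$ is at least $L/2$. A point $b\in X$ is *accessible from $o$* if a path of free points leads from $o$ to a point at distance exactly $L/2$ from $b$. It is *accessible from outside* if this holds for some $o\notin\operatorname{conv}X$.

In other words, a probe of diameter $L-1$ can travel among the discs of diameter $1$ centered on $X$ until it touches the disc at $b$. A robot corresponds to $L=2$.

The *double-row pattern* consists of horizontal rows of points with spacing $1$, each shifted by $1/2$ relative to the previous row. The gaps between rows are alternately $2\tau$ and $2\kappa$, and the latter are the *aisles*. The area per point is $\lambda$.

Joining nearest points of consecutive rows tiles the plane by triangles with sides $(1,1,1)$ and $(1,L,L)$. They are acute, so this is a Delaunay triangulation. The *lane* of an aisle is the zigzag through the circumcenters of its triangles. It is a graph over the horizontal axis, made of the Voronoi edges dual to the sides of length $L$, and it crosses these sides at their midpoints. The lane is therefore free, and a probe following it touches every disc on both sides of the aisle.

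### Theoretical Analysis

Informally, a triangulation of $X$ has about $2N$ triangles, and the probe must enter about $N$ of them to reach every point. We would like to charge area $\kappa$ to each entered triangle and $\tau$ to each of the others. This fails triangle by triangle, because a triangle may be arbitrarily flat. However, shortening the edges of a Delaunay triangulation cannot increase the *total* area, apart from a boundary term. We will shorten them to lengths for which the desired estimate telescopes.

Removing triangles from a complex is a device of Folkman and Graham (1969). The cotangent weights, and their sign on Delaunay edges, are familiar from discrete Laplace operators (Pinkall and Polthier 1993; Bobenko and Springborn 2007). Following a probe through Delaunay cells resembles the construction of pockets by Edelsbrunner, Facello, and Liang (1998).

We first give the rule that will generate the new lengths. For $x=L\sin\alpha$ and $y=L\sin\beta$ with $\alpha,\beta\in(0,\pi/2]$, let

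$$x\oplus y=L\sin\big(\min\{\alpha+\beta,\pi/2\}\big).$$

This equals $L$ if $x^2+y^2\ge L^2$. Otherwise it equals

$$x\sqrt{1-y^2/L^2}+y\sqrt{1-x^2/L^2}.\tag{1}$$

The operation is nondecreasing in both arguments, and $\max\{x,y\}\le x\oplus y\le\min\{x+y,L\}$.

**Lemma 4.** *If $x,y\in(0,L]$ and $z=x\oplus y$, then $\Delta(x,y,z)+\psi(z)\ge\psi(x)+\psi(y)$.*

*Proof.* The claim is homogeneous in $x,y,L$, so we scale to $L=1$.

Case A: $x^2+y^2\ge1$, so that $z=1$. By Heron's formula,

$$G(\xi,\eta):=\Delta(\sqrt\xi,\sqrt\eta,1)=\tfrac14\sqrt Q,\qquad Q=2\xi+2\eta-1-(\xi-\eta)^2 .$$

On the rectangle $[x^2,1]\times[y^2,1]$ we have $Q>0$ and

$$\frac{\partial^2G}{\partial\xi\,\partial\eta}=\frac{\xi+\eta-1}{2Q^{3/2}}\ge0 .$$

Integration gives $G(x^2,y^2)+G(1,1)\ge G(x^2,1)+G(1,y^2)$, which is the claim.

Case B: $x^2+y^2<1$, so that $z=\sin c$ with $c=\alpha+\beta<\pi/2$. Consider triangles with sides $(x,y,\zeta)$ and $(1,1,\zeta)$. Let $\theta_1,\theta_2$ be their angles opposite $\zeta$, and let $H(\zeta)$ be their total area. Then

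$$4H=2xy\sin\theta_1+2\sin\theta_2,\qquad x^2+y^2-2=2xy\cos\theta_1-2\cos\theta_2 .$$

Squaring and adding gives Bretschneider's formula

$$16H^2=4x^2y^2+4-(x^2+y^2-2)^2+8xy\cos(\theta_1+\theta_2-\pi).\tag{2}$$

Put $\sigma=\arcsin(x/2)+\arcsin(y/2)\le\pi/3$. Glue the isosceles triangles $(x,1,1)$ and $(y,1,1)$ along a leg, with a common apex. The result is a convex quadrilateral with opposite angles $2\sigma$ and $\pi-\sigma$. Its other diagonal is

$$z_0=2\sin\sigma=x\sqrt{1-y^2/4}+y\sqrt{1-x^2/4}\ge z,$$

where the inequality follows from (1). Thus $H(z_0)=\psi(x)+\psi(y)$, and at $\zeta=z_0$ we have $\theta_1+\theta_2-\pi=\sigma$.

At $\zeta=z$ we have $\theta_1=\pi-c$ and $\theta_2=2\gamma$, where $\gamma=\arcsin(z/2)\le\min\{\sigma,\pi/6\}$. Now

$$\sin2\gamma\le2\sin\gamma=\sin c\le\sin3\gamma,$$

and the three angles lie in $[0,\pi/2]$. Hence $2\gamma\le c\le3\gamma$, so $|\theta_1+\theta_2-\pi|\le\gamma\le\sigma$. By (2), $H(z)\ge H(z_0)$. ∎

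Assume for now that $X$ is not collinear. Fix a Delaunay triangulation of $X$, so that no circumcircle has a point of $X$ in its interior. For a subcomplex $K$ and an edge $e$ of $K$, let $\mu(e)$ be $2$ minus the number of triangles of $K$ that contain $e$. Let $t$ be the number of triangles of $K$, and put $h=\sum_e\mu(e)$. The *exterior* of $K$ is the closure of the complement of the union of its triangles.

**Lemma 5.** *There is a subcomplex $K$ with the following properties.*

*(a) We have $t+h=2N-2$, and at most $h$ points of $X$ lie in the exterior.*

*(b) If numbers $0<m_e\le\ell_e$ satisfy the triangle inequalities on every triangle of $K$, then*

$$A+\kappa P\ \ge\sum_{\text{triangles }efg\text{ of }K}\Delta(m_e,m_f,m_g)+\kappa\sum_e\mu(e)\,m_e .$$

*Proof.* Let $U(K)$ be the total area of the triangles plus $\kappa\sum_e\mu(e)\ell_e$. For the full triangulation, $U=A+\kappa P$, and (a) holds by Euler's formula. As long as some triangle $T$ with sides $e,f,g$ satisfies

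$$\mu(e)=1,\qquad \operatorname{area}T\ge\kappa(\ell_f+\ell_g-\ell_e),$$

delete $T$ and $e$. This does not increase $U$. It lowers $t$ by one and raises $h$ by one. The only point of $X$ that can newly join the exterior is the vertex opposite $e$. So (a) is preserved.

Let $K$ be the final complex. Suppose that $\mu(e)=1$, and let $\theta$ be the angle opposite $e$ in its triangle $T$. Then

$$\operatorname{area}T=\tfrac14\big((\ell_f+\ell_g)^2-\ell_e^2\big)\tan\tfrac\theta2\ \ge\ \tfrac12\ell_e(\ell_f+\ell_g-\ell_e)\tan\tfrac\theta2 .$$

Since $T$ was not deleted, $\ell_e\tan(\theta/2)<2\kappa$. As $\cot\theta\ge-\frac12\tan(\theta/2)$, it follows that

$$\ell_e\cot\theta\ge-\kappa.\tag{3}$$

We now use the Neuberg–Pedoe inequality (Pedoe 1942). If a triangle has angles $\theta_i$ opposite sides $a_i$, and $x_1,x_2,x_3>0$ satisfy the triangle inequalities, then

$$\tfrac14\sum_i x_i^2\cot\theta_i\ge\Delta(x_1,x_2,x_3),\tag{4}$$

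with equality for $x_i=a_i$. Indeed, let $F$ be the area of the first triangle and $\omega$ the angle opposite $x_3$ in the second. By the law of cosines, $8F$ times the difference of the two sides of (4) equals $x_1^2a_2^2+x_2^2a_1^2-2a_1a_2x_1x_2\cos(\theta_3-\omega)\ge0$.

Let $c_e$ be the sum of the cotangents of the angles opposite $e$ in $K$. The equality case of (4) gives

$$U(K)=\sum_eU_e(\ell_e),\qquad U_e(x)=\tfrac14c_ex^2+\kappa\mu(e)x .$$

Each $U_e$ is nondecreasing on $[0,\ell_e]$:

- If $\mu(e)=0$, the two opposite angles sum to at most $\pi$ by the Delaunay property, so $c_e\ge0$.
- If $\mu(e)=1$, then (3) gives $U_e'\ge\kappa/2$.
- If $\mu(e)=2$, then $c_e=0$.

Hence $A+\kappa P\ge U(K)\ge\sum_eU_e(m_e)$. Regrouping the quadratic terms by triangles and applying (4) proves (b). ∎

Call a side $e$ of a triangle an *entrance* of that triangle if $\ell_e\ge L$, or if $\ell_e<L$ and the opposite angle is at least $\pi-\arcsin(\ell_e/L)$. The second alternative is needed because a probe can touch a disc through a gap that it cannot pass.

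**Lemma 6.** *Let $e$ be an entrance of a triangle with other sides $f,g$. If $x,y\in(0,L]$, $x\le\ell_f$ and $y\le\ell_g$, then $x\oplus y\le\ell_e$.*

*Proof.* This is clear if $\ell_e\ge L$. Otherwise the angle opposite $e$ is obtuse, so $\ell_f^2+\ell_g^2<L^2$. By the law of sines, the circumdiameter $d$ is at least $L$. Projecting $f$ and $g$ onto $e$ and using (1), we get

$$\ell_e=\ell_f\sqrt{1-\ell_g^2/d^2}+\ell_g\sqrt{1-\ell_f^2/d^2}\ \ge\ \ell_f\oplus\ell_g\ \ge\ x\oplus y .\qquad∎$$

Next we explore $K$. For later use we allow a finite set of points of the plane, called *sources*, from which the probe may also start. For each source that lies in a triangle of $K$, choose one such triangle and call it a *start triangle*. The start triangles count as explored.

Let $Z$ be the union of the exterior and the closed explored triangles. While some unexplored triangle of $K$ has an entrance contained in $Z$, mark it explored and call that entrance its *door*. Across a door lies either the exterior or a triangle explored earlier.

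**Lemma 7.** *When the exploration ends, $Z$ contains every point of $X$ that is accessible from outside or from a source.*

*Proof.* By contradiction. Let $b\notin Z$ be such a point. A free path starts in $Z$ and ends at a point $q$ with $|q-b|=L/2$. Extend it by the segment $qb$. The extended path meets $X$ only at $b$.

Let $p$ be its last point in the closed set $Z$. Then $p$ lies in the relative interior of a side $e=uv\subseteq Z$ of an unexplored triangle $uvw$, and the path continues into the interior of this triangle. Since the exploration has ended, $e$ is not an entrance. In particular $\ell_e<L$, so $p$ is not free.

Therefore $p$ is an interior point of the segment $qb$. The line $uv$ strictly separates $q$ from $b$, and $b$ and $w$ lie on the same side of it. The open disc of radius $L/2$ about $q$ contains $p$ but neither $u$ nor $v$. Its chord $u'v'$ on this line is thus contained in $e$, and $b$ lies on the shorter arc over that chord. Since $b$ is not inside the circumcircle of $uvw$,

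$$\angle uwv\ \ge\ \angle ubv\ \ge\ \angle u'bv'=\pi-\arcsin\frac{|u'-v'|}L\ \ge\ \pi-\arcsin\frac{\ell_e}L .$$

So $e$ is an entrance, a contradiction. ∎

**Theorem 8.** *Let $L\ge1$, and let $X$ consist of $N\ge2$ points at mutual distances at least $1$, each accessible from outside. Then*

$$A+\frac{\sqrt{4L^2-1}}4\,P+\frac{\sqrt3}2\ \ge\ \frac{\sqrt3+\sqrt{4L^2-1}}4\,N .\tag{5}$$

*Equality is attained for every $L$ and $N$.*

*If $L=2$ and each point is accessible from outside or from one of $s$ sources, then (5) holds with $5s$ added on the left.*

*Proof.* In our notation, (5) reads $A+\kappa P\ge\lambda N-2\tau$. If $X$ is collinear, then $P\ge2(N-1)$, and the claim follows from $(\kappa-\tau)(N-2)\ge0$.

Otherwise take $K$ from Lemma 5 and explore it. Let there be $s'\le s$ start triangles, with $s=0$ for the first statement, and $k$ triangles entered through doors. Each of the latter adds at most one point of $X$ to $Z$. By Lemmas 5(a) and 7,

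$$N\le h+k+3s'.\tag{6}$$

Put $m_e=1$ for every edge that is not a door. Treat the entered triangles in reverse order of exploration. For a triangle with door $e$ and other sides $f,g$, put

$$m_e=m_f\oplus m_g .$$

This is well defined, because each of $f,g$ is either not a door or the door of a later triangle. By induction and Lemma 6, $1\le m_e\le\min\{\ell_e,L\}$ for every edge.

Let $\varphi(e)=\psi(m_e)-\kappa$. It vanishes on edges that are not doors, and $\varphi(e)\le\kappa(m_e-1)$ always. There are three kinds of triangles.

- An unexplored triangle has no door among its sides, so $\Delta(m_e,m_f,m_g)=\tau$.
- A triangle entered through $e$ has $\Delta(m_e,m_f,m_g)\ge\kappa+\varphi(f)+\varphi(g)-\varphi(e)$, by Lemma 4.
- A start triangle occurs only for $L=2$. Its new lengths lie in $[1,2]$ and so satisfy the triangle inequalities. Moreover, $\Delta(m_e,m_f,m_g)\ge0\ge\varphi(e)+\varphi(f)+\varphi(g)-3\kappa$.

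Add these estimates. A door between two triangles contributes $\varphi$ once with each sign. A door with $\mu(e)=1$ contributes only $-\varphi(e)$, which is compensated by

$$\kappa\sum_e\mu(e)m_e\ \ge\ \kappa h+\sum_{\text{doors with }\mu(e)=1}\varphi(e).$$

Lemma 5 and (6) now give

$$\begin{aligned}
A+\kappa P&\ge\tau(t-k-s')+\kappa k-3\kappa s'+\kappa h\\
&=\tau(t+h)+(\kappa-\tau)(h+k)-(3\kappa+\tau)s'\\
&\ge\tau(2N-2)+(\kappa-\tau)(N-3s')-(3\kappa+\tau)s'\\
&=\lambda N-2\tau-(6\kappa-2\tau)s' .
\end{aligned}$$

For $L=2$ we have $6\kappa-2\tau=(3\sqrt{15}-\sqrt3)/2<5$. This proves both inequalities.

For equality, take $N$ consecutive points of a single double row. They all lie on the boundary of their convex hull, and $A=(N-2)\tau$ and $P=N$. ∎

**Corollary 9.** *Let $\rho\ge0$. Suppose that every disc in a packing of discs of radius $1$ can be touched by a disc of radius $\rho$ that arrives from arbitrarily far away without overlapping the packing. Then the upper density of the packing is at most*

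$$\frac{\pi}{\sqrt3+\sqrt{4\rho^2+8\rho+3}},$$

*and double rows attain this value.*

*Proof.* Scale by $1/2$ and put $L=1+\rho$. Deleting points preserves the accessibility of the others, so Theorem 8 applies to the centers in a disc of radius $R$. Their number is at most $\pi R^2/\lambda+O(R)$. The density is therefore at most $\pi/(4\lambda)$, which is the density of the double-row pattern. ∎

## Density of Infrastructures

From now on $L=2$, so that $\kappa=\sqrt{15}/4$, $\lambda=(\sqrt3+\sqrt{15})/4$ and $\delta^*=\pi/(4\lambda)$. We write $A$ and $P$ for the area and perimeter of $\operatorname{conv}E$.

In our constructions the workspace is a square, and no endpoint lies within distance $4$ of its boundary. The closed route at distance $1$ from the boundary, called the *ring*, then clears $E$.

### Valid Infrastructures

A robot has to leave its place, which is more than being touched there. In the double-row pattern it can do so by rolling around a neighbor.

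**Lemma 10.** *Let $b$ and $c$ be neighbors in a row of the double-row pattern. An arc of the unit circle about $c$ leads from $b$ to the lane and clears all points of the pattern except $b$. It ends at horizontal distance $1/4$ from $c$.*

*Proof.* By symmetry let $c=(0,0)$ and $b=(1,0)$, with the aisle above them. Take the arc in the first quadrant from $b$ to $(1/4,\kappa)$. This point is the midpoint of a side of length $2$, so it lies on the lane.

The arc clears $c$ and all points at distance at least $2$ from $c$. It clears $(-1,0)$, $(-\frac12,-\frac{\sqrt3}2)$ and $(-\frac32,-\frac{\sqrt3}2)$, which lie in the opposite quadrant. It clears $(\frac12,-\frac{\sqrt3}2)$, which lies on the same circle at least $60^\circ$ away. The only other point is $(\frac32,-\frac{\sqrt3}2)$. It differs from each point of the arc by at least $\frac12$ horizontally and $\frac{\sqrt3}2$ vertically. ∎

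So the double-row pattern is admissible in the parking problem. Conversely, a disc that can be driven out can be touched by an equal disc that follows its path backwards. By Corollary 9 with $\rho=1$, the answer to the parking problem is $\delta^*$.

**Theorem 11.** *Every valid infrastructure with $|E|\ge3$ satisfies*

$$(\sqrt3+\sqrt{15})(|E|-1)\le4A+\sqrt{15}\,P+2\sqrt3 .$$

*Moreover, $\delta_{\rm valid}=\delta^*$.*

*Proof.* Let $a$ be a vertex of $\operatorname{conv}E$ and put $X=E\setminus\{a\}$. Then $a\notin\operatorname{conv}X$. For $b\in X$, follow a route from $a$ to $b$ that clears the other endpoints, and stop when its distance from $b$ first equals $1$. This shows that $b$ is accessible from outside. The area and perimeter of $\operatorname{conv}X$ are at most $A$ and $P$, so Theorem 8 gives the inequality. Since $A\le R^2$ and $P\le4R$, we get $\delta_{\rm valid}\le\delta^*$.

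Conversely, fill the square up to the margin with the double-row pattern. By Lemma 10, each endpoint reaches a lane while clearing all the others, and each lane leads to the ring. This infrastructure is valid, and its density tends to $\delta^*$. ∎

### Infrastructures for a Fleet of Given Size

When there are far fewer robots than endpoints, routes may cross vacant endpoints. We first show that this helps little, because an $n$-valid infrastructure is accessible from few sources.

**Lemma 12.** *If $(\mathcal W,E)$ is $n$-valid, there is a set $D\subseteq E$ with $|D|\le48|E|/n$ such that, in $X=E\setminus D$, every point is accessible from a point of $D$.*

*Proof.* For $a\in E$, let $C_a$ be the set of points that can be reached from $a$ by a path in the plane that clears $E\setminus\{a\}$. Let $\Gamma_b$ be the unit circle about $b$, and put

$$B_a=\{b\in E\setminus\{a\}:\ C_a\cap\Gamma_b\neq\emptyset\}.$$

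We claim that $|B_a|\ge n$. Otherwise, since $|E|>n$, there is an endpoint $b\notin B_a\cup\{a\}$, and some route from $a$ to $b$ clears $B_a$. Take its longest initial part that clears $E\setminus\{a\}$. This part ends on a circle $\Gamma_c$, with $c\ne a$, whose interior the route later enters. But then $c\in B_a$, a contradiction.

Choose a maximal set $D\subseteq E$ such that the sets $C_a$, $a\in D$, are pairwise disjoint. If $b\in E\setminus D$, then $C_b$ meets $C_a$ for some $a\in D$. Go from $a$ to a common point within $C_a$, continue towards $b$ within $C_b$, and stop on first reaching $\Gamma_b$. This path clears $E\setminus\{a\}$, so $b$ is accessible from $a$.

Finally, fix $b\in E$ and count the $a\in D$ with $b\in B_a$. By comparing areas, at most $24$ other endpoints lie at distance less than $2$ from $b$. Removing their open unit discs from $\Gamma_b$ leaves at most $24$ arcs, possibly single points, and each arc clears $E$. If $|a-b|\ge2$ and $b\in B_a$, then $C_a$ meets one of these arcs and hence contains it. By disjointness, at most $24$ points of $D$ are of this kind. The count is therefore at most $48$, and

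$$n|D|\le\sum_{a\in D}|B_a|\le48|E| .\qquad∎$$

A small gain is nevertheless possible for every $n$. We cut the pattern into blocks and push the double rows of each block slightly into the aisles of the next. This closes the aisles, but $n-1$ robots are too few to prevent travel across the rows.

**Lemma 13.** *For $n\ge2$, we have $\delta_n\ge\delta^*\left(1+\dfrac1{40n+9}\right)$.*

*Proof.* Let $M=2n$. A *block* is the part of the double-row pattern formed by the following rows, where $j$ ranges over an interval of integers:

- the long rows $\{(i,\ 2\lambda j):0\le i\le M\}$;
- the short rows $\{(i+\frac12,\ 2\lambda j+2\kappa):0\le i\le M-1\}$.

Place copies side by side, translating the $k$-th by $k(M+0.45)$ horizontally and, for odd $k$, by $\lambda$ vertically. Fill the square up to the margin in this way. There are $2M+1$ endpoints per area $2\lambda(M+0.45)$, so the density tends to

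$$\delta^*\,\frac{2M+1}{2M+0.9}=\delta^*\left(1+\frac1{40n+9}\right).$$

Call an endpoint *inner* if it is not at an end of its row. For two endpoints in adjacent blocks we have the following lower bounds on their separation.

| Rows | Vertical | Horizontal | Horizontal, if one is inner |
|---|---|---|---|
| long, long | $\lambda$ | $0.45$ | $1.45$ |
| long, short | $\kappa-\tau$ | $0.95$ | $1.95$ |
| short, short | $\lambda$ | $1.45$ | $2.45$ |

Here $\lambda^2>1.96$ and $(\kappa-\tau)^2>0.28$. Since $\lambda>1$ and $0.95^2+0.28>1$, all endpoints are at mutual distances at least $1$. Since $1.45^2+1.96>4$ and $1.95^2+0.28>4$, an inner endpoint is at distance more than $2$ from all other blocks.

In the coordinates of a block, keep only the part $\frac34\le x\le M-\frac34$ of each lane. It is at horizontal distance at least $1.2$ from the other blocks, so it clears $E$.

Every row has at least four points, so every endpoint $b$ has an inner neighbor $c$. The arc about $c$ given by Lemma 10 ends on the retained part of a lane. It clears the rest of its own block by that lemma, and it clears the other blocks because $c$ is inner.

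Now let $S$ be a set of at most $n-1$ endpoints. The interval $[\frac34,M-\frac34]$ is longer than $2(n-1)$. Hence in each block some vertical line over this interval clears $S$. This line crosses all retained lanes of the block and meets the ring. So every endpoint outside $S$ is joined to the ring by a route that clears $S$, and the infrastructure is $n$-valid. ∎

**Theorem 14.** *Let $n>240$. If some non-displacing method is complete for $n$ robots in an infrastructure with $|E|>n$, then*

$$(\sqrt3+\sqrt{15})\left(1-\frac{240}n\right)|E|\le4A+\sqrt{15}\,P+2\sqrt3 .$$

*Furthermore,*

$$\delta^*\left(1+\frac1{40n+9}\right)\le\delta_n\le\delta^*\left(1+\frac{240}{n-240}\right).$$

*Proof.* By Proposition 2 the infrastructure is $n$-valid. Take $D$ from Lemma 12, and apply Theorem 8 to $E\setminus D$ with sources $D$. This gives

$$\lambda(|E|-|D|)\le A+\kappa P+2\tau+5|D| .$$

Since $5+\lambda<5\lambda$ and $5|D|\le240|E|/n$, the first inequality follows. Letting the square grow gives the upper bound on $\delta_n$. The lower bound is Lemma 13. ∎

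### Moving Idle Robots

The restriction to non-displacing methods is essential, as the familiar principle of mobile shelving shows.

**Proposition 15.** *If idle robots may be moved, the largest limiting density at which some method is complete for every $n<|E|$ is*

$$\frac\pi{\sqrt{12}}=\frac{1+\sqrt5}2\,\delta^* .$$

*Proof.* No packing of equal discs has density above $\pi/\sqrt{12}$, by Thue's theorem. To attain this value, fill the square up to the margin with horizontal rows of the hexagonal packing, and serve the tasks one at a time in order of issue.

To release a robot, move all robots in higher rows up by $2$ together. The robot moves up by $1$ and then horizontally to the ring, after which the rows return. It reaches its destination by the reverse procedure. ∎

## Conclusion

We proved a sharp inequality for accessible packings of equal discs. It shows that double rows are densest for every probe radius and solves the parking problem for circles.

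For identical disc robots on a large square floor, it also shows how far the completeness guarantee of COBRA can be extended. Valid infrastructures reach a density of about $56.05\,\%$ and no more. For a fleet of $n$ robots, COBRA is already complete wherever any non-displacing method is, and this wider class of infrastructures adds only $\Theta(1/n)$ to the density. A gain that persists for large fleets requires moving idle robots, and the best such gain is the golden ratio.
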